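# BEST RESPONSE CHAOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When strategies converge but best responses keep switching, does the switching at least follow a pattern? This depends on the learning rate. Near a boundary equilibrium, the best response under Hedge with learning rate $t^{-\alpha}$ was recently shown to settle for $\alpha>3/7$ and typically to switch forever for $\alpha<3/7$. We identify a second threshold, $\alpha=1/5$, which separates order from chaos. Above it, the sequence of best responses has zero entropy from every initialization. Below it, in an open set of zero-sum boundary games, the sequence has positive entropy from *almost every* initialization, although the strategies always converge. In many of the games for which the $3/7$ threshold was proved, the best responses can even spell out any prescribed infinite binary message. The cause is a scaling limit: below $1/5$, Hedge moves like a ball falling under gravity in a cone, with one wall for each tied action.

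## 1 INTRODUCTION

At a *boundary equilibrium*, one player uses a pure action $A_0$, while other actions, its *alternatives*, earn exactly as much. The paper *Best Response Convergence* [1] shows that Hedge can converge to such an equilibrium while the current best response changes forever. With common learning rates $t^{-\alpha}$, the dividing exponent is $3/7$, however many alternatives there are. This settles whether the best response keeps switching. We ask how complicated the switching is.

**Order vs. chaos in best responses.** We write down the best response at regular intervals on the clock of the oscillations, and call the resulting sequence the *record*. Its entropy is the information per observation needed to describe it. A periodic or quasi-periodic record has zero entropy. A record of positive entropy keeps producing information, even after the strategies have almost stopped moving.

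Consider the zero-sum game in which player $A$ receives

$$
\begin{array}{c|ccc}
 & B_0&B_1&B_2\\ \hline
A_0&0&0&0\\
A_1&-1&2&0\\
A_2&-1&0&2
\end{array}\tag{1}
$$

It adds a second alternative to the payoff differences of player $A$ in [1, Example 1]. For every $\alpha\in(0,1)$ and every initialization, $A$ converges to $A_0$ and $B$ converges to $(1/2,1/4,1/4)$. Yet the record has zero entropy at $\alpha=1/4$, and almost always has positive entropy at $\alpha=1/6$.

**Contributions.** We allow separate learning rates $t^{-\alpha_A}$ and $t^{-\alpha_B}$.

*A threshold for best-response chaos.* If $3\alpha_A+2\alpha_B>1$, only polynomially many words of each length recur in the record (Theorem 1). If $3\alpha_A+2\alpha_B<1$ and the alternatives' payoffs have positive partial correlations, the record has positive entropy for almost every initialization (Theorem 2). The latter holds for any number $k\ge2$ of alternatives.

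*Convergent play can carry any message.* The $k$-boundary games of [1] have negatively correlated alternatives. For every $k\geq2$ and a range of these games, we construct trajectories whose best responses encode an arbitrary binary sequence (Theorem 3). The construction also works on the critical line.

## 2 RELATED WORK

**Best responses near boundary equilibria.** The closest work is [1]. For one alternative and common exponents, it finds that oscillations become nonlinear at $\alpha=1/5$, which changes the decay rate of the payoff gap. Our scalings, our use of an energy with a cross term, and our use of volume preservation come from its Appendix D. We extend its analysis of the nonlinear range to interacting alternatives and unequal exponents. The billiard limit and the complexity of the switching are not considered there.

**Chaos in learning.** Chaos is well documented for learning that fails to converge [2, 4, 12], including motion near heteroclinic networks [3]. For fictitious play, van Strien and Sparrow [13] construct orbits that converge to equilibrium with chaotic itineraries. Theorem 3 is a counterpart for Hedge. Ostrovski and van Strien [11] study the ergodicity of the flows induced by zero-sum fictitious play. We know of no earlier proof that a globally convergent learning rule has best responses of positive entropy from almost every initialization, or of a learning-rate threshold for this behavior.

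**Dynamical-systems methods.** Gravitational wedge billiards were introduced in [9]. Theorem 2 uses Wojtkowski's hyperbolicity theorem for them [14], together with the theory of maps with singularities [7] and a contact-form argument in the spirit of [6]. Exponential walls also harden into billiards in cosmology [5]. Theorem 1 uses an ascending chain of ideals, as in [10], and Theorem 3 uses a topological horseshoe [8].

## 3 MODEL AND ENERGY ESTIMATES

Each player has actions indexed by $0,\dots,k$ and runs continuous-time Hedge. At time $t\ge1$, player $n$ gives action $a$ probability proportional to $\exp(t^{-\alpha_n}U^n_t(a))$, with $\alpha_n\in(0,1)$. Here $U^n_t(a)$ is a finite initial value plus the expected payoff that $a$ has accumulated since time $1$. "Almost every" refers to Lebesgue measure on the initial values.

**Definition 1 (Boundary game).** Fix $c>0$ and a matrix $M\in\mathbb R^{k\times(k+1)}$ of rank $k$. Up to terms independent of a player's own action, the payoffs are
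$$u_A(A_0,B_j)=0,\qquad u_A(A_i,B_j)=-M_{ij},\qquad u_B=-c\,u_A .$$
We require that, for some $\lambda\in(0,\infty)^k$, the distribution $q^\star\propto\exp(cM^\top\lambda)$ satisfies $Mq^\star=0$. We set $C\doteq cM\operatorname{diag}(q^\star)M^\top\succ0$. The game is *wide* if all off-diagonal entries of $C^{-1}$ are negative.

The matrix $C$ is proportional to the covariance of the alternatives' payoffs under $q^\star$. Thus wide means that all partial correlations are positive. Wide games form an open set of matrices $M$.

**Example 1.** Let $M_{i0}=1$ and $M_{ii}=-2$, with all other entries zero. Then $q^\star\propto(2,1,\dots,1)$, $\lambda_i=\log2/(c(k+2))$, and $C\propto2I+\mathbf1\mathbf1^\top$. This game is wide for every $k\ge2$ and includes (1).

**Example 2.** The *$k$-boundary game* of [1] has $M_{ij}=c_A(\bar q-\mathbf 1\{i=j\})$ and $c=c_B/c_A$, where $c_A,c_B>0$ and $0<\bar q<1/(k+1)$. Here $\lambda_i=c_B^{-1}\log((1-k\bar q)/\bar q)$ and $C\propto I-\bar q\mathbf1\mathbf1^\top$. For $k\ge2$ it is not wide.

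**Coordinates.** Let $s_i\doteq t^{-\alpha_A}(U^A_t(A_0)-U_t^A(A_i))$. The rows of $M$ and $\mathbf 1$ form a basis, so a unique $\rho\in\mathbb R^k$ satisfies $t^{-\alpha_B}U^B_t=cM^\top(\lambda+\rho)$ modulo constants. Define
$$L(s)\doteq\log\Big(1+\sum_ie^{-s_i}\Big),\qquad V(\rho)\doteq\frac1c\log\sum_jq^\star_je^{c(M^\top\rho)_j}.$$
The alternatives have probabilities $y=-\nabla L$, and their current payoff disadvantages relative to $A_0$ are $x=\nabla V$. The best responses of $A$ are therefore the minimizing indices of $(0,x_1,\dots,x_k)$. The function $V$ is convex, with $V(0)=0$, $\nabla V(0)=0$, and $\nabla^2V(0)=C$.

Write $D\doteq t\,\mathrm d/\mathrm dt$, $h_n\doteq1-\alpha_n$, $g\doteq\alpha_B\lambda$, and $Y\doteq t^{h_B}y$. The exact dynamics are
$$Ds=-\alpha_As+t^{h_A}\nabla V(\rho),\qquad D\rho=-\alpha_B\rho+Y-g.\tag{2}$$
We center at $\bar s_i\doteq h_B\log t-\log g_i$ and measure oscillations by
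$$\tilde s\doteq s-\bar s,\qquad p\doteq t^{h_A/2}\rho,\qquad H\doteq\tfrac12p^\top Cp+\sum_ig_i(\tilde s_i+e^{-\tilde s_i}-1).\tag{3}$$
Finally, we set
$$\kappa\doteq\frac{1-3\alpha_A-2\alpha_B}{3},\qquad \delta\doteq\frac{h_A-\max\{\kappa,0\}}2,\qquad\tau\doteq\frac{t^\delta}\delta.\tag{4}$$

**Proposition 1.** *Every trajectory converges to $(A_0,q^\star)$. If $\kappa<0$, then $H\to0$. If $\kappa\ge0$, then $t^{-\kappa}H$ has a finite limit.*

The clock $\tau$ matches the time scale of the oscillations. For common exponents, it is the clock used in [1] on each side of $1/5$.

**Definition 2 (Record and entropy).** For a mesh $\Delta>0$, the *record* $b=(b_j)$ lists player $A$'s set of best responses at the times $\tau=j\Delta$. Let $S_n(b;N)$ be the Shannon entropy of the empirical distribution of its first $N$ overlapping words of length $n$. Its *entropy* is
$$\operatorname{ent}(b)\doteq\lim_{n\to\infty}\frac1n\limsup_{N\to\infty}S_n(b;N).$$

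The limit exists by subadditivity. Up to normalization, it is the best rate at which finite-state methods can compress $b$ [15].

## 4 RESULTS

We first show that the record is simple above the threshold. We then describe the billiard that appears below it, and use the billiard to study typical and prescribed records.

**Order above the threshold.**

**Theorem 1.** *In any boundary game, suppose $3\alpha_A+2\alpha_B>1$. There is an exponent $d$ such that, for all but countably many $\Delta$ and for every initialization, only $O(n^d)$ words of length $n$ occur infinitely often in the record. In particular, $\operatorname{ent}(b)=0$.*

Thus the endless switching found in [1] for $1/5<\alpha<3/7$ carries no information per observation.

**The billiard limit.** The energy (3) describes a particle pulled by a constant force $-g$ toward $k$ exponential walls. When $H$ is large, the walls are thin compared with the distance the particle travels. After rescaling, Hedge follows the *billiard*
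$$z'=v\doteq C\pi,\qquad\pi'=-g,\qquad z\in[0,\infty)^k,\qquad\mathcal H\doteq\tfrac12\pi^\top C\pi+g\cdot z.\tag{5}$$
At the wall $z_i=0$, the momentum $\pi$ gains the positive multiple of $e_i$ that preserves $\mathcal H$. Lemma 3 makes the limit precise. Each part of the billiard has a meaning in the game:

- The height $z_i$ is the accumulated disadvantage of $A_i$.
- The velocity $v_i$ is its current disadvantage, so the best response minimizes $(0,v_1,\dots,v_k)$.
- Gravity is the erosion of $B$'s learned deterrence by its decreasing learning rate.
- A collision is a brief surge in the probability of $A_i$, which restores that deterrence.

One alternative gives a ball bouncing periodically on a floor. With several, restoring deterrence against one alternative disturbs the incentives for the others.

**Chaos below the threshold.**

**Theorem 2.** *In any wide boundary game with $k\ge2$, suppose $3\alpha_A+2\alpha_B<1$. For every $\Delta>0$, almost every initialization satisfies $\operatorname{ent}(b)>0$.*

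For common exponents, Theorems 1 and 2 make $1/5$ a sharp threshold in every wide game.

**Prescribed records.** Given a unit $\upsilon>0$ of clock time, a *stretch* is a maximal interval on which $A_0$ is a best response, provided it lasts at least $\upsilon/2$. A *burst* is a maximal series of consecutive stretches separated by gaps shorter than $2\upsilon$.

**Theorem 3.** *There is an absolute constant $K_0$ with the following property. Consider a $k$-boundary game with $k\ge2$ and $\bar q\le1/(k+K_0)$, and suppose $3\alpha_A+2\alpha_B\le1$. There is an integer $N_0$ such that:*

*(i) For every $\omega\in\{0,1\}^{\mathbb N}$, there are an initialization, a unit $\upsilon$, and a consecutive numbering of the bursts for which burst $j$ has exactly $N_0+\omega_j$ stretches for all large $j$.*

*(ii) For some initialization, $\operatorname{ent}(b)>0$ for all sufficiently small $\Delta$.*

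The condition on $\bar q$ excludes only a fraction $O(1/k)$ of its admissible range.

Table 1: Best responses under Hedge with common exponents. The strategies converge in every row.

| Exponent | Behavior | Games | Initializations |
|---|---|---|---|
| $\alpha>3/7$ | Eventually constant [1] | $k$-boundary | All |
| $\alpha>1/5$ | Zero entropy, Thm. 1 | Definition 1 | All |
| $\alpha\le1/5$ | Arbitrary messages, Thm. 3 | $k$-boundary, $k\ge2$, $\bar q\le1/(k+K_0)$ | Some |
| $\alpha<1/5$ | Positive entropy, Thm. 2 | Wide, $k\ge2$ | Almost all |

## 5 CONCLUSION

Hedge has two best-response thresholds near a boundary equilibrium. The exponent $3/7$ determines whether the best response settles, and $1/5$ determines whether its switching can be chaotic. Neither affects the limiting strategies.

For the $k$-boundary games, we obtain chaos only from particular initializations, and we have not computed $K_0$. Whether these games are chaotic for every $\bar q$, or on a set of positive measure, remains open. All our results concern continuous time.

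## A ENERGY ESTIMATES

Lemmas 1 and 2 prove Proposition 1, with the uniformity needed later. We write $|\cdot|$ for the $\ell^1$ norm and set
$$K\doteq t^{h_A}V,\qquad J\doteq t^{h_B}L,\qquad G\doteq K+J+g\cdot s.$$
Since $s_i\ge-L$, we have $G\ge(K+J)/2$ for large $t$. When we differentiate along (2), the interaction terms cancel:
$$DG=h_AK-\alpha_Bt^{h_A}\rho\cdot\nabla V+h_BJ+\alpha_A(Y-g)\cdot s.\tag{6}$$
Put $\theta_0\doteq1-\alpha_A-\alpha_B$, and fix $\theta$ with $\max\{\theta_0,0\}<\theta<\min\{h_A,h_B\}$.

**Lemma 1.** *There are $C_0,T_0$, independent of the trajectory, such that $G(t)\le C_0(1+T^{-\theta}G(T))\,t^\theta$ for $t\ge T\ge T_0$. In particular, $\rho\to0$ and $y\to0$.*

*Proof.* Convexity gives $\rho\cdot\nabla V\ge V$ and $|\rho|=O(1+V)$. The quantity $L+y\cdot s$ is the entropy of $A$'s mixed strategy. Gibbs' inequality, with weights $(1,1/t,\dots,1/t)$, bounds it by $|y|\log t+k/t$. Hence $Y\cdot s\le|Y|\log t+k-J$, and (6) gives
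$$DG\le\theta_0G-h_B\,g\cdot s+\alpha_A|Y|\log t+k.$$
Here $-g\cdot s\le|g|t^{-h_B}J=o(1)G$.

Let $\widetilde G\doteq G-\alpha_A(\log t)\mathbf1\cdot\rho$. Then $\widetilde G=(1+o(1))G+O(\log t)$. By (2), the derivative of the correction cancels the term $\alpha_A|Y|\log t$, so
$$D\widetilde G\le(\theta_0+o(1))G+O(\log t)\le\theta\widetilde G+O(\log t).$$
All estimates are uniform in the state. Integrating $D(t^{-\theta}\widetilde G)$ against $\mathrm dt/t$ proves the bound. Since $\theta<\min\{h_A,h_B\}$, it follows that $V,L\to0$. □

**Lemma 2.** *There is $\gamma>0$ with the following property. Suppose $G\le C_1t^\theta$ for $t\ge T$, where $T$ is sufficiently large in terms of $C_1$. Then a function $\widehat H$ satisfies*
$$\widehat H=H+O(t^{-\gamma}(1+H)),\qquad D\widehat H=\kappa(\widehat H+\Gamma)+O(t^{-\gamma}(1+H)),\tag{7}$$
*where $0\le\Gamma=O(1+|Y|\log t)$ and $|Y|=O(1+H)$. The constants depend on the trajectory only through $C_1$. Moreover:*

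*(i) If $\kappa<0$, then $H\to0$.*

*(ii) If $\kappa\ge0$, then $t^{-\kappa}H$ has a finite limit. If also $H(T)\ge1$, then $H(t)\ge\frac12(t/T)^\kappa H(T)$ for all $t\ge T$.*

*Proof.* **A corrected energy.** Choose $\gamma$ so that $|\rho|+L=O(t^{-2\gamma})$. We have
$$t^{h_B}(e^L-1)=\sum_ig_ie^{-\tilde s_i},\qquad Y_i=e^{-L}g_ie^{-\tilde s_i},\qquad|\tilde s|+\sum_ie^{-\tilde s_i}=O(1+H).$$
Thus, up to relative errors $O(t^{-2\gamma})$, we may replace

- $Y_i$ by $g_ie^{-\tilde s_i}$,
- $J$ by $\sum_ig_ie^{-\tilde s_i}$, and
- both $2K$ and $t^{h_A}\rho\cdot\nabla V$ by $p^\top Cp$.

Also $s_i\ge0$, because $L$ is small. Hence $\tilde s_i\ge-O(\log t)$ and $|\tilde s_i|e^{-\tilde s_i}=O(1+|Y|\log t)$.

Put $\ell\doteq\alpha_A\bar s+h_B\mathbf1$, so that $D\tilde s=-\alpha_A\tilde s-\ell+t^{h_A}\nabla V$. Define
$$E\doteq K+J+g\cdot\tilde s-|g|,\qquad\widehat H\doteq E-\ell\cdot\rho-(\alpha_A+\kappa)\,\tilde s\cdot\rho.$$
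The replacements give the first part of (7). Equations (2) and (6) give
$$
\begin{aligned}
DE&=h_AK-\alpha_Bt^{h_A}\rho\cdot\nabla V+(Y-g)\cdot(\alpha_A\tilde s+\ell)+h_B(J-|Y|),\\
D(\ell\cdot\rho)&=\ell\cdot(Y-g)+O(|\rho|\log t),\\
D(\tilde s\cdot\rho)&=t^{h_A}\rho\cdot\nabla V+\tilde s\cdot(Y-g)+O(|\rho|(|\tilde s|+\log t)).
\end{aligned}
$$
Since $h_A-2(\alpha_A+\alpha_B+\kappa)=\kappa$, combining them yields
$$D\widehat H=\kappa\Big[\tfrac12p^\top Cp+\sum_ig_i\tilde s_i(1-e^{-\tilde s_i})\Big]+O(t^{-\gamma}(1+H)).$$
The bracket equals $H+\Gamma$, where $\Gamma\doteq\sum_ig_i(1-(1+\tilde s_i)e^{-\tilde s_i})\ge0$. This proves (7) and the bound on $\Gamma$.

**Consequences.** If $\kappa<0$, then eventually $D\widehat H\le\frac\kappa2\widehat H+O(t^{-\gamma})$, which proves (i).

If $\kappa\ge0$, put $F\doteq t^{-\kappa}\widehat H$. Then
$$DF=\kappa t^{-\kappa}\Gamma+O(t^{-\gamma}(1+|F|)).$$
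Because $\rho$ is bounded, (2) gives $\int_t^{et}|Y|\,\mathrm dt'/t'=O(1)$. The first term is therefore integrable against $\mathrm dt/t$ when $\kappa>0$, and it vanishes when $\kappa=0$. Gronwall's inequality shows that $F$ is bounded and converges.

Finally, as long as $H\ge1/2$, (7) gives $D\log F\ge-O(t^{-\gamma})$. The total possible decrease of $\log F$ after time $T$ is $O(T^{-\gamma})$. For large $T$, this keeps $H$ above $1/2$ and proves the lower bound. □

## B ZERO-ENTROPY PROOF

**Proof of Theorem 1.** Linearizing the dynamics is not enough, because a payoff difference may be much smaller than the rest of the state. We instead find a homogeneous equation for each payoff difference.

**An analytic system.** Here $\kappa<0$. Put $\varepsilon\doteq t^{-h_A/2}$, $\zeta\doteq\varepsilon\log t$, $\psi\doteq t^{-h_B}$, and $X\doteq\varepsilon^{-1}\nabla V(\varepsilon p)$. Since $\nabla V(0)=0$, the function $X$ is analytic in $(\varepsilon,p)$. With primes denoting $\mathrm d/\mathrm d\tau=\varepsilon D$,
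$$
\begin{gathered}
\tilde s'=X-\alpha_A\varepsilon\tilde s-\varepsilon\ell,\qquad
p_i'=\Big(\frac{h_A}2-\alpha_B\Big)\varepsilon p_i+\frac{g_ie^{-\tilde s_i}}{1+\psi\sum_jg_je^{-\tilde s_j}}-g_i,\\
\varepsilon'=-\tfrac12h_A\varepsilon^2,\qquad\zeta'=\varepsilon^2-\tfrac12h_A\varepsilon\zeta,\qquad\psi'=-h_B\varepsilon\psi.
\end{gathered}
$$
The vector $\varepsilon\ell$ is linear in $(\varepsilon,\zeta)$. This is therefore an autonomous analytic system near the origin, and every Hedge trajectory tends to the origin by Lemma 2(i).

**A linear equation.** The best responses are determined by the signs of the functions $X_i$ and $X_i-X_j$. Let $f$ be one of them, and let $f^{(l)}$ denote its derivatives along the vector field. The ring of convergent power series is Noetherian. Hence, for some $m\ge1$ and analytic functions $a_l$,
$$f^{(m)}=\sum_{l<m}a_lf^{(l)}$$
near the origin. Along every trajectory, $f$ eventually solves a homogeneous linear equation whose coefficients tend to $a_l(0)$. Let $\mathcal F$ be the $m$-dimensional solution space of the limiting equation.

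**Choice of mesh.** Take the basis $\varphi_l(\tau)=\tau^l+O(\tau^m)$, $0\le l<m$, of $\mathcal F$. For distinct integers $j_1,\dots,j_m$, the determinant $\det(\varphi_l(j_i\Delta))$ is entire in $\Delta$. Its leading coefficient at zero is a nonzero Vandermonde determinant. Thus, outside a countable set of meshes, no nonzero member of $\mathcal F$ vanishes at $m$ points of $\Delta\mathbb Z$.

**Counting words.** If $(f,\dots,f^{(m-1)})$ vanishes at a late time, then $f$ is zero from then on. Otherwise, take a sign word of length $n$ that occurs infinitely often. At the start of each occurrence, divide $f$ by the norm of this vector. A subsequence converges, uniformly over the window, to a nonzero $\varphi\in\mathcal F$.

The word agrees with the signs of $\varphi$ wherever $\varphi\neq0$, so in all but fewer than $m$ positions. A collection of $n$ linear functionals on $\mathbb R^m$ has $O(n^m)$ sign patterns. Hence $f$ has $O(3^mn^m)$ recurring words. Multiplying over the finitely many choices of $f$ proves the polynomial bound. The other words have zero frequency, so $\limsup_NS_n(b;N)=O(\log n)$. □

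## C THE BILLIARD LIMIT

A billiard orbit is *regular* on a time interval if it has finitely many collisions there, each with a single wall and with nonzero normal velocity. Regular orbits depend continuously on their initial state.

We also use the *symmetric subspace* of a $k$-boundary game, where coordinates $1,\dots,k-1$ agree. Hedge preserves this subspace. Within it, those $k-1$ walls count as one wall, with impulse direction $e_1+\dots+e_{k-1}$.

**Lemma 3.** *Consider a sequence of trajectories, times $t_n\to\infty$, and scales $\Lambda_n\to\infty$, with $G\le C_1t^\theta$ for $t\ge t_n$. Put*
$$\varepsilon_n\doteq\Lambda_n^{1/2}t_n^{-h_A/2},\qquad t=t_n(1+\varepsilon_n\sigma),\qquad(z_n,\pi_n)(\sigma)\doteq\big(\tilde s/\Lambda_n,\ p/\sqrt{\Lambda_n}\big).$$
*Suppose $(z_n,\pi_n)(0)$ converges to an interior state whose billiard orbit $(z,\pi)$ is regular on $[0,\sigma_0]$. Then $\varepsilon_n\to0$, and $z_n\to z$ and $H/\Lambda_n\to\mathcal H$ uniformly on $[0,\sigma_0]$. On closed subintervals without collisions, $\pi_n\to\pi$ and $x/\varepsilon_n\to v$ uniformly. The same holds within the symmetric subspace.*

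*Proof.* **Compactness.** At time $t_n$ we have $\Lambda_n=O(g\cdot\tilde s)=O(G)=O(t_n^\theta)$, so $\varepsilon_n\log t_n\to0$. Lemma 2 gives $|D\widehat H|=O((1+H)\log t)$, and the window has length $O(\varepsilon_n)$ in $\log t$. Hence $H/\Lambda_n$ converges uniformly to its initial limit $\mathcal H$. In particular, $z_n$ and $\pi_n$ are bounded. Also $e^{-\tilde s_i}=O(\Lambda_n)$, so $z_n\ge-o(1)$.

Taylor expansion gives $x/\varepsilon_n=C\pi_n+o(1)$, and (2) becomes
$$\frac{\mathrm dz_n}{\mathrm d\sigma}=C\pi_n+o(1),\qquad\frac{\mathrm d\pi_n}{\mathrm d\sigma}=(t/t_n)^{h_A/2-1}(Y-g)+o(1).$$
Since $Y\ge0$ and $\pi_n$ is bounded, $\int|Y|\,\mathrm d\sigma$ is bounded. By the Arzelà–Ascoli and Helly theorems, along a subsequence $z_n\to z^*\ge0$ uniformly and $\pi_n\to\pi^*$ pointwise. The limit satisfies $(z^*)'=C\pi^*$ almost everywhere.

Each function $\pi_i^*+g_i\sigma$ is nondecreasing. It is locally constant where $z_i^*>0$, because $Y_i\le g_ie^{-\Lambda_nz_{n,i}}$. Moreover,
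$$H/\Lambda_n-\mathcal H(z_n,\pi_n)=O((1+|Y|)/\Lambda_n)\longrightarrow0\quad\text{in }L^1 .$$
So the limit has energy $\mathcal H$ almost everywhere, as do all its one-sided limits.

**Identification.** The limit follows (5) until the first collision. There $\pi^*$ jumps by a nonnegative multiple of that wall's impulse direction. Energy conservation allows only the zero jump or the elastic jump. The zero jump would carry $z^*$ through the wall. Thus the jump is elastic, and the limit immediately re-enters the interior. Induction over the collisions identifies every subsequential limit with the billiard orbit. Away from collisions, $Y\to0$ uniformly, which gives uniform convergence of $\pi_n$. □

## D POSITIVE-ENTROPY PROOFS

**Proof Overview.**

1. **Billiard records have positive entropy.** Otherwise, the next switching time would be constant along stable and unstable manifolds. An invariant contact form rules this out (Lemma 4).
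2. **Volume preservation transfers this to Hedge.** A set of initializations of positive volume cannot keep avoiding the typical billiard states. This proves Theorem 2.
3. **A horseshoe prescribes the record.** In a $k$-boundary game, we find two rectangles that the billiard stretches across each other. The stretching survives the errors in Lemma 3, which proves Theorem 3.

**Hyperbolicity.** Let $\phi^\sigma$ be the billiard flow on an energy surface, with its finite invariant Liouville measure. We use the following theorem of Wojtkowski [14]. *If $C\succ0$, $g>0$, and all off-diagonal entries of $C^{-1}$ are negative, then almost everywhere all Lyapunov exponents of (5) transverse to the flow are nonzero.* Geometrically, the hypothesis says that the edges of the cone make obtuse angles in the kinetic metric $C^{-1}$, which is his notion of a wide wedge.

The collision map is semialgebraic on a bounded set and preserves a bounded density. Its singular set therefore has $r$-neighborhoods of measure $O(r)$. By Łojasiewicz's inequality, the first two derivatives of the map and its inverse are bounded by a negative power of the distance to that set.

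These are the hypotheses of the stable manifold and absolute continuity theorems in [7, Parts I–II]. We lift the resulting manifolds to the flow in the usual way, by summing differences of flight times. For almost every state $\omega$, this gives $C^1$ local manifolds $W^\pm(\omega)$ with three properties:

- **(H1)** Their tangent spaces and the flow direction span the tangent space of the energy surface.
- **(H2)** As $\sigma\to\pm\infty$, points of $W^\pm(\omega)$ hit the same walls as $\omega$, at exponentially close times and states. Tangent vectors to $W^\pm(\omega)$ contract.
- **(H3)** Almost every point $\omega$ of a measurable set is a density point of that set within $W^\pm(\omega)$.

Write $b(\omega)$ for the minimizing index of $(0,v_1,\dots,v_k)$. The billiard record is $(b(\phi^{j\Delta}\omega))_j$. By the ergodic theorem, its word frequencies almost surely converge to those of the corresponding ergodic component. Thus $\operatorname{ent}$ is that component's entropy rate, and $\lim_NS_n\ge n\operatorname{ent}$ for every $n$.

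**Lemma 4.** *In a wide game with $k\ge2$, fix $\Delta>0$. For Lebesgue-almost every billiard state, the record has positive entropy.*

*Proof.* **Reduction to an invariant set.** The flow on an energy surface has countably many eigenfrequencies. If no nonzero one lies in $(2\pi/\Delta)\mathbb Z$, then every $\phi^\Delta$-invariant set is flow-invariant up to null sets, by the spectral theorem. The symmetry $(z,\pi,\sigma)\mapsto(a^2z,a\pi,a\sigma)$ shows that this condition excludes only countably many energies.

Fix any other energy. Suppose that the set $\mathcal Z$ of states whose record has zero entropy has positive measure. It is $\phi^\Delta$-invariant, hence flow-invariant up to null sets.

**Zero entropy fixes the switching time.** Conditioned on $\mathcal Z$, the two-sided record is a stationary process of entropy rate zero. Each symbol is therefore almost surely a function of the later symbols, and also a function of the earlier ones. So there is a set $\mathcal Z'$ of full measure in $\mathcal Z$ on which two records coincide whenever they agree at all large positive indices, or at all large negative indices. Put $\mathcal Z''\doteq\bigcap_{\sigma\in\mathbb Q}\phi^{-\sigma}\mathcal Z'$, which also has full measure in $\mathcal Z$.

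By the Borel–Cantelli lemma, for almost every $\omega$ and each rational $\sigma$, the states $\phi^{\sigma+j\Delta}\omega$ eventually stay at least a fixed negative power of $|j|$ away from the walls and from all payoff ties. By (H2), points of $W^\pm(\omega)$ then have the same best response as $\omega$ at these times as $j\to\pm\infty$.

If $\omega\in\mathcal Z''$ and $\omega'\in W^\pm(\omega)\cap\mathcal Z''$, it follows that
$$b(\phi^\sigma\omega')=b(\phi^\sigma\omega)\qquad\text{for every rational }\sigma.\tag{8}$$
Let $\sigma_1(\omega)$ be the first time at which the best response changes. It is finite almost everywhere. Indeed, $A_0$ is not best just before a collision, while a permanently best $A_i$ would make $z_i$ decrease forever, contradicting recurrence.

The function $\sigma_1$ is semialgebraic on each of countably many semialgebraic pieces, so it is analytic near almost every state. By (8) and (H3), $\mathrm d\sigma_1$ vanishes on the tangent spaces of $W^\pm(\omega)$ for almost every $\omega\in\mathcal Z$. Along the flow it equals $-1$.

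**The contact form.** Consider
$$\vartheta\doteq\tfrac13\,\pi\cdot\mathrm dz-\tfrac23\,z\cdot\mathrm d\pi.$$
Its value on the flow direction is the constant $2\mathcal H/3$, and $\mathrm d\vartheta=\sum_i\mathrm d\pi_i\wedge\mathrm dz_i$. By Cartan's formula, free flight preserves $\vartheta$ on the energy surface. A collision changes only $\pi_i$, and $z_i=\mathrm dz_i=0$ on the wall, so collisions preserve it too. Being bounded and invariant, $\vartheta$ vanishes on the contracting vectors in (H2).

By (H1), $\vartheta=-(2\mathcal H/3)\,\mathrm d\sigma_1$ on a set of positive measure. Analyticity extends the identity to an open set, where $\mathrm d\vartheta=0$. But the symplectic form has rank $2k-2>0$ on an energy surface. This is a contradiction. □

**Proof of Theorem 2.** Here $\kappa>0$. Let $t_j$ be the sampling times. Let $\Psi_j$ send the initial state $(s,\rho)$ to $(t_j^{-\kappa}\tilde s,\ t_j^{-\kappa/2}p)$ at time $t_j$. The flow of (2) has Jacobian determinant $t^{-k(\alpha_A+\alpha_B)}$. The rescaling has determinant $t^{k(h_A-3\kappa)/2}=t^{k(\alpha_A+\alpha_B)}$. Hence $\Psi_j$ preserves volume.

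Suppose $\operatorname{ent}(b)=0$ on a set $\mathcal B$ of initial states with positive volume. By Lemmas 1 and 2, we may shrink $\mathcal B$ so that it is bounded and so that $t^{-\theta}G$ and $t^{-\kappa}H$ are uniformly bounded on it at late times. Let $m>0$ be its volume. The sets $\Psi_j(\mathcal B)$ lie within distance $o(1)$ of a fixed compact box $\mathcal K$ of billiard states. We make three choices.

1. By Lemma 4, choose $\eta>0$ so that the billiard record has entropy greater than $\eta$ on all of $\mathcal K$ except a set of volume at most $m/10$.
2. Choose $n$, $N_1$, and $\mathcal B'\subset\mathcal B$ of volume at least $m/2$ such that $S_n(b;N)\le\eta n/4$ on $\mathcal B'$ for all $N\ge N_1$.
3. Choose $N_2$ and a compact set $\mathcal K'\subset\mathcal K$ of interior states that omits volume less than $m/5$. We require its orbits to be regular through time $(N_2+n)\Delta$, to have no collision or tie at the sampling times in this interval, and to satisfy $S_n(\,\cdot\,;N_2)>\eta n$.

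Apply Lemma 3 with $\Lambda=t_j^\kappa$. Then $\varepsilon=t_j^{-\delta}$, so $\sigma=\tau(t)-\tau(t_j)+o(1)$. By compactness, for all large $j$, a trajectory from $\mathcal B$ with $\Psi_j\in\mathcal K'$ has the same next $N_2+n$ symbols as some billiard orbit from $\mathcal K'$.

Volume preservation shows that this applies to a fraction at least $3/5-o(1)$ of $\mathcal B'$. Split the first $RN_2$ starting positions of words into $R$ consecutive groups of size $N_2$. By averaging, for large $R$ some point of $\mathcal B'$ has empirical word entropy above $\eta n$ in at least half of the groups. Concavity of entropy gives $S_n(b;RN_2)\ge\eta n/2$, contradicting the second choice.

The initial state is a surjective affine function of the initial utilities, so the exceptional initializations also form a null set. □

**Proof of Theorem 3.** We work in the symmetric subspace and call its two walls $1$ and $k$.

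**The two-wall billiard.** Put $P\doteq(k-1)\bar q$. Since $Cg$ is a positive multiple of $\mathbf 1$, we choose the unit of length so that $v_1'=v_k'=-1$. Collisions with walls $1$ and $k$ change $(v_1,v_k)$ by multiples of $(1-P,-P)$ and $(-\bar q,1-\bar q)$, respectively. Define
$$
\begin{gathered}
Z\doteq Pz_1+(1-P)z_k,\qquad\nu\doteq Z',\qquad w\doteq\sqrt{v_1^2+2z_1},\qquad W\doteq\sqrt{\nu^2+2Z},\\
\beta\doteq\frac{\bar q}{(1-P)(1-\bar q)}\le\frac{\bar q}{1-k\bar q}\le\frac1{K_0},\qquad\mu\doteq\frac{P(1-P\beta)}\beta.
\end{gathered}
$$
Wall $1$ does not affect $\nu$. Between collisions with wall $k$, both $w$ and $W$ are therefore constant and $\nu'=-1$. Meanwhile $v_1$ decreases at unit speed from $w$ to $-w$ and then resets to $w$.

Wall $k$ is the set $Z=Pz_1$. A collision there reverses $\nu-Pv_1=(1-P)v_k$, and it adds $2\beta(\nu-Pv_1)$ to $v_1$, evaluated at the incoming velocities.

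Using $C^{-1}\propto(1-k\bar q)I+\bar q\mathbf1\mathbf1^\top$, we find that $\mathcal H$ and $W^2+\mu w^2$ are both positive multiples of
$$P(1-\bar q)v_1^2+2P\bar qv_1v_k+\bar q(1-P)v_k^2+2Pz_1+2\bar qz_k.$$
Fix the energy $\mathcal H_0$ at which $W=W(w)\doteq\sqrt{1/(4\beta^2)+\mu(1-w^2)}$. In the billiard estimates below, all implied constants are absolute, and we take $K_0$ large. Since $0<\mu\le1/\beta$, the function $W(w)$ is decreasing and equals $1/(2\beta)+O(1)$ on $[0,2]$.

**Two rectangles.** Let $N_0\doteq\lfloor1/(4\beta)\rfloor$. For $N\in\{N_0,N_0+1\}$, put
$$\chi_N(w)\doteq(2N+1)w-W(w)-\tfrac12.$$
We have $\chi_N(1)=O(1)$ and $\chi_N'\ge2N+1$ on $[0,2]$. Hence $|\chi_N(w)|\le1/5$ forces $w=1+O(\beta)$ on that interval. Let $\mathcal R_N$ be the set of states with energy $\mathcal H_0$ and $w\le2$ such that
$$\nu=w,\qquad|\chi_N(w)|\le\tfrac1{10},\qquad|v_1-\chi_N(w)|\le\tfrac1{10}.$$
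This is a compact set of interior states.

**Stretching.** Start in $\mathcal R_N$ and put $\eta\doteq v_1+\chi_N(w)\in[-0.3,0.3]$. At the first collision with wall $k$, we have $0\le Z=Pz_1\le1$, so $\nu=-W+O(\beta)$. The elapsed time is $w+W+O(\beta)$. Reducing $v_1$ modulo $2w$ and then applying the collision rule gives its values just before and after this collision:
$$v_1^-=\eta+\tfrac12+O(\beta),\qquad v_1^+=\eta-\tfrac12+O(\beta).$$
Since $|v_1^-|<w$, we have $z_1>0$, and the collision is regular. The new value $\widetilde w$ of $w$ satisfies
$$\widetilde w^2=w^2+(v_1^+)^2-(v_1^-)^2=1-2\eta+O(\beta).\tag{9}$$
On the side $\chi_N=-1/10$ we have $\eta\le-1/10$, and on the opposite side $\eta\ge1/10$. Therefore:

**(a)** For either $N'\in\{N_0,N_0+1\}$, we have $\chi_{N'}(\widetilde w)>1/5$ on the side $\chi_N=-1/10$, and $\chi_{N'}(\widetilde w)<-1/5$ on the side $\chi_N=1/10$.

Now suppose $|\chi_{N'}(\widetilde w)|\le1/5$. Then $\widetilde w=1+O(\beta)$, so (9) gives $\eta=O(\beta)$. After the collision, $\nu=W(\widetilde w)+O(\beta)$. It reaches $\widetilde w$ after time $W(\widetilde w)-\widetilde w+O(\beta)$. Wall $k$ is not hit meanwhile, because $\nu-Pv_1>0$. At the end of this time, modulo $2\widetilde w$,
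$$v_1\equiv v_1^+-W(\widetilde w)+\widetilde w+2N'\widetilde w+O(\beta)=\chi_{N'}(\widetilde w)+O(\beta).$$
The right side lies in $(-\widetilde w,\widetilde w)$. Therefore:

**(b)** If $|\chi_{N'}(\widetilde w)|\le1/5$, the orbit returns regularly to $\nu=\widetilde w$, making exactly $N'$ collisions with wall $1$ after its collision with wall $k$. On its return, $|v_1-\chi_{N'}(\widetilde w)|<1/20$.

By compactness and continuous dependence, (a) and (b) also hold on small compact neighborhoods $\mathcal U_N$ of $\mathcal R_N$ in the symmetric state space. The value $\widetilde w$ and the return time in (b) are continuous there.

**Reading the best responses.** The action $A_0$ is best exactly when $v_1\ge0$ and $\nu\ge Pv_1$. The difference $\nu-v_1$ is constant in flight, drops by $2w$ at wall $1$, and is positive at the return in (b).

Consequently, each of the $N'$ collisions in (b) starts an interval of length $\widetilde w$ on which $A_0$ is best, followed by an equal interval on which it is not. No such interval lies between wall $k$ and the first of these collisions, since $v_1^+<0$.

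Next consider the flight following the one that passes through $\mathcal R_{N'}$. In it, $\nu-v_1\le-\widetilde w+1/5$. Optimality of $A_0$ requires $\nu\ge0$, so it lasts at most $1/5$. In later flights $\nu<0$, and $A_0$ is never best until wall $k$ has been hit again.

Each cycle thus contains exactly $N'$ intervals of length $1+O(\beta)$, with gaps of the same length. They are followed by at most one interval of length at most $1/5$, and then by a gap of order $1/\beta$.

**Passing to Hedge.** Normalize a Hedge state as in Lemma 3, with $\Lambda=H/\mathcal H_0$. A *crossing of type $N$* is a compact interval of initializations together with a continuous choice of one time for each. We require the normalized states at these times to lie in $\mathcal U_N$, with $\chi_N(w)$ equal to $-1/10$ at one end and $1/10$ at the other.

Put $N\doteq N_0+\omega_1$. Take the curve of billiard states of energy $\mathcal H_0$ with $\nu=w$, $v_1=\chi_N(w)$, and $|\chi_N(w)|\le1/5$. Start Hedge at time $T$ from $(\tilde s,p)=(\Lambda_0z,\sqrt{\Lambda_0}\,\pi)$. Solutions of (2) extend back to time $1$, so these states come from finite initializations.

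We choose $\Lambda_0$ large and then $T$ large. Then $G(T)=O(\Lambda_0+\log T)\le T^\theta$. Lemmas 1 and 2 give
$$G(t)\le2C_0t^\theta,\qquad H(t)\ge\tfrac12(t/T)^\kappa H(T)\qquad(t\ge T).\tag{10}$$
Thus $\Lambda$ stays large forever. By compactness, Lemma 3 holds within any prescribed tolerance for all the segments in (b), at all times $t\ge T$. The initial normalized states are arbitrarily close to the chosen curve, so a subinterval is a crossing of type $N$.

Every crossing of type $N$ contains a later crossing of either type $N'$. To see this, use (a) to select a subinterval on which the billiard prediction $\chi_{N'}(\widetilde w)$ runs between $1/5$ and $-1/5$ without leaving that range. Advance each Hedge trajectory by its predicted return time, converted to $t$ as in Lemma 3.

The starting normalized state has energy $\mathcal H_0+O(1/\Lambda)$, and $H$ changes by an arbitrarily small relative amount over the segment. Hence, within the tolerance, the new normalized state has energy $\mathcal H_0$ and satisfies $\nu=w$, $|v_1-\chi_{N'}(w)|\le1/20$, and $\chi_{N'}(w)=\chi_{N'}(\widetilde w)$. Restricting to a subinterval on which $\chi_{N'}(w)$ runs between $-1/10$ and $1/10$ gives the required crossing. Each prediction starts from the actual state, so errors do not accumulate.

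**Conclusion.** At step $j$, choose the type $N_0+\omega_j$. The nested compact intervals have a common initialization. Its crossing times tend to infinity, since each step advances $t$ by at least a constant times $t^{1-h_A/2}$.

By Lemma 2 and (10), $t^{-\kappa}H$ has a positive finite limit. One unit of billiard time corresponds to $(1+o(1))\sqrt{t^{-\kappa}H/\mathcal H_0}$ units of $\tau$, and this converges to some $\upsilon>0$.

In flight, $\min\{v_1,v_k\}$ decreases at unit speed. By Lemma 3, Hedge and the billiard therefore agree on whether $A_0$ is best, except in arbitrarily short neighborhoods of collisions and switching times. For small enough neighborhoods $\mathcal U_N$ and tolerance, the late stretches are exactly the intervals of length about $\upsilon$ described above. This proves (i).

For (ii), let $\omega$ be a normal binary sequence. For small $\Delta$, the long runs of samples containing $A_0$ correspond one-to-one to the late stretches. The record thus determines the burst sizes. Each cycle occupies at most $C_2$ samples, for some $C_2$ depending on $\Delta$. Hence a late word of length $C_2(n+3)$ determines the $n$ digits of $\omega$ that follow its first complete long gap.

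Each starting index in $\omega$ arises from boundedly many positions in the record. By normality, each string of $n$ digits therefore arises with upper frequency at most $C_32^{-n}$, where $C_3$ is independent of $n$. It follows that
$$\limsup_{N\to\infty}S_{C_2(n+3)}(b;N)\ge n\log2-\log C_3,$$
and so $\operatorname{ent}(b)\ge(\log2)/C_2>0$. □
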